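# Receding Horizon Temporal Logic Control with Optimal Regret under Slowly Varying Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite deterministic system must satisfy a linear temporal logic formula while collecting time-varying rewards that it senses only locally. The receding horizon controller of Ding, Lazar and Belta enforces the formula, but comes with no bound on the collected reward. We give a deterministic controller with the same correctness guarantee and with regret of optimal order, provided that the rewards lie in $[0,1]$ and change by at most a known amount $\delta$ per step. Regret is the long-run average loss against a satisfying trajectory chosen with knowledge of all future rewards. Fix any system and any formula that it can satisfy. Unless all satisfying trajectories eventually coincide, the optimal regret has order $\delta^{j/(j+1)}$ as $\delta\to0$. Here $j\in\{0,1,2,\dots,\infty\}$ is a computable index, the exponent is $1$ for $j=\infty$, and the constants depend on the system and the formula. Our controller needs to sense only its current state, and no randomized controller that senses every state achieves a better order. Every value of $j$ occurs.

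## I. Introduction

Finite transition systems are a standard abstraction for robot motion, and linear temporal logic (LTL) is a standard language for persistent missions such as surveillance. A mission usually admits many trajectories. The remaining freedom can be spent on collecting rewards, which represent events that are discovered only during execution.

Ding, Lazar and Belta [1] proposed a receding horizon controller for this setting. It maximizes the sensed reward over a finite horizon, under terminal constraints derived from a Büchi automaton. Their main theorems state that, if a satisfying trajectory exists, then the controller is recursively feasible and its trajectory satisfies the formula. These theorems do not say how much reward is collected. Even with constant rewards, that controller can lose a fixed amount per step at every horizon (Sec. II).

This paper keeps both guarantees and adds a bound on the reward whose order is optimal for each individual system and formula. For rewards in $[0,1]$ that change by at most a known $\delta$ per step, the optimal regret is either zero or has one of the orders

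$$1,\quad \delta^{1/2},\quad \delta^{2/3},\quad \delta^{3/4},\quad\dots,\quad \delta .$$

A combinatorial index determines which one. Each order occurs, and the sensing range does not affect it as long as the current state is sensed. A strongly connected system without a specification never has an exponent strictly between $1/2$ and $1$.

The main difficulty is that moving between equally good cycles can be expensive, and the choice of a cycle can determine which later moves are cheap. Our controller therefore maintains nested constraint sets and revises them on different time scales. It chooses each set so as to keep as many later revisions cheap as possible.

Several works have extended [1], for instance to user preferences [2] and to partially infeasible tasks [3]. The closest optimality result is that of Svoreňová, Černá and Belta [4]. It minimizes the expected penalty per surveillance cycle when the penalties follow a known stochastic model. We assume no such model, and our benchmark knows the realized rewards. Without temporal logic constraints, regret has been studied against finite-state policies [5] and against controllers with finite lookahead [6].

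Some ingredients are borrowed. Slowly changing rewards, and the trade-off between restarting and stale information, are familiar from online learning [7], [8]. In a strongly connected graph this trade-off readily gives the order $\sqrt\delta$. Cycle polytopes and the components attached to their faces appear in the work of Marcus and Tuncel [9], and our potentials are standard in max-plus algebra [10]. The lower bound uses the choice between staying and switching that underlies metrical task systems [11]. Classifying instances by their regret exponent follows the example of partial monitoring [12]. To our knowledge, the index, the controller and the resulting classification are new.

## II. Problem Formulation and Approach

**Definition II.1 (Finite deterministic transition system).** A system $\mathcal T$ consists of a finite set $Q$ of states, an initial state $q_0$, transitions $\Delta\subseteq Q\times Q$, and a set of observations for each state. A *trajectory* is a sequence $\mathbf q=q_0q_1\dots$ with $(q_k,q_{k+1})\in\Delta$. It is *satisfying* if its observations satisfy a given LTL formula $\phi$ [13].

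This is the model of [1], whose transition weights we do not need. As there, we assume that a satisfying trajectory exists.

The reward of state $q$ at time $k$ is $r_k(q)$. The reward process is unknown and does not depend on the controller. At time $k$ the controller sees $r_k$ on a neighborhood $\mathcal N(q_k,k)$ containing $q_k$, and then chooses $q_{k+1}$.

**Definition II.2 (Slow rewards and regret).** Let $0<\delta\le1$. A reward process is *$\delta$-slow* if $r_k\in[0,1]^Q$ and $\|r_{k+1}-r_k\|_\infty\le\delta$ for all $k$. The *regret* of a trajectory is

$$\operatorname{Reg}(\mathbf q)=\sup_{\mathbf q^*\text{ satisfying}}\ \limsup_{T\to\infty}\ \frac1T\sum_{k<T}\big(r_k(q^*_k)-r_k(q_k)\big).$$

**Problem II.3.** Given $\mathcal T$, $\phi$ and $\delta$, find a controller that satisfies $\phi$ for every reward process and whose worst-case regret on $\delta$-slow processes has the smallest possible order.

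The controller of [1] does not solve this problem. Take two states with all transitions, $\phi=\mathsf{true}$ and $\mathcal N(q,k)=\{q\}$. Let the initial state always pay $1/2$ and the other state $1$. Since unseen rewards are predicted to be zero, that controller never moves, whatever its horizon. Its regret is $1/2$.

Our approach uses the polytope of long-run state frequencies. The sensed rewards single out a face that will contain an optimum for some time, and the controller stays in a strongly connected subgraph belonging to that face. Sec. III ranks these subgraphs. Sec. IV gives the controller and the matching lower bound.

## III. A Tool for Measuring the Cost of Re-Planning

**Definition III.1 (Presentation).** A *presentation* is a finite directed graph $\mathcal G$ with vertex set $S$ and a labeling $\gamma:S\to Q$ that maps edges to transitions. It has initial vertices, labeled $q_0$, and a family of *components*. These are vertex-disjoint, strongly connected subgraphs, each containing an edge and reachable from an initial vertex. For paths from initial vertices we require:

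1. Every satisfying trajectory labels a path that eventually stays in one component.
2. If a path eventually stays in one component and visits all its vertices infinitely often, then its labels form a satisfying trajectory.

The product of $\mathcal T$ with a Büchi automaton for $\phi$, used in [1], is a presentation. Its components are the reachable strongly connected components that contain an edge and an accepting state. The controller can be built on this product.

The lower bound uses a second presentation. Every Büchi automaton is equivalent to a deterministic parity automaton [14]. In the product of $\mathcal T$ with such an automaton, take as components the maximal reachable strongly connected sets that contain an edge and whose largest priority is even. They are disjoint, because the union of two intersecting sets of this kind is again of this kind. We call this the *deterministic presentation*. In it, each trajectory labels exactly one path from the initial vertex.

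**Definition III.2 (Occupancy polytope and classes).** The *occupancy* of a cycle is the probability vector on $Q$ that records the frequencies of its labels. Let $\mathcal M$ be the convex hull of the occupancies of the simple cycles in the components. For a nonempty face $F$ of $\mathcal M$, let $\mathcal G_F$ be the union of those cycles whose occupancy lies in $F$. The strongly connected components of $\mathcal G_F$ are the *classes* of $F$.

Every face has a class, and the classes of $\mathcal M$ itself are the components. If $F'\subseteq F$, each class of $F'$ lies inside one class of $F$. A path *in* a class uses only edges of that class. We write

$$\lambda(r)=\max_{\mu\in\mathcal M}r\cdot\mu,\qquad \operatorname{sp}_F(r)=\max_{\mu\in F}r\cdot\mu-\min_{\mu\in F}r\cdot\mu .$$

**Definition III.3 (Rank and index).** By induction on $\dim F$, the *rank* of a class $K$ of $F$ is

$$\operatorname{rk}(F,K)=\min_{F'\subsetneq F}\ \max_{K'\subseteq K}\ \big(1+\operatorname{rk}(F',K')\big).$$

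Here $F'$ ranges over nonempty proper faces and $K'$ over classes of $F'$, with $\max\emptyset=0$ and $\min\emptyset=\infty$. The *index* $j$ is the largest rank $\operatorname{rk}(\mathcal M,C)$ of a component $C$. Put $\beta(i)=i/(i+1)$, $\beta(\infty)=1$ and $1/\infty=0$.

The rank is the value of a game. An opponent repeatedly shrinks the face, and the controller must answer with a class inside its previous one. The rank counts the answers that the controller can guarantee. In particular, if $\operatorname{rk}(F,K)\ge1$, then every vertex of $F$ is the occupancy of a cycle in $K$. Such a class visits every state that has positive frequency somewhere on $F$.

Below, constants, including those in $O(\cdot)$, depend only on the presentation and on a fixed prediction horizon $N$. They never depend on $\delta$, on the rewards or on time.

**Theorem III.4 (Properties of the classes).** In (i) and (ii), $e=(p,p')$ denotes an edge of a component.

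(i) There are potentials $U_r$, Lipschitz in $r\in\mathbb R^Q$ and zero for $r=0$, for which the *slack*
$$c_r(e)=\lambda(r)-r(\gamma(p))+U_r(p)-U_r(p')$$
is nonnegative. If $F$ contains a maximizer of $r$ over $\mathcal M$ and $e\in\mathcal G_F$, then $c_r(e)\le|S|\operatorname{sp}_F(r)$.

(ii) There is $\sigma>0$ with the following property. For each face $F$ there are a vector $u_F$ with $\|u_F\|_\infty\le1$, maximized over $\mathcal M$ exactly on $F$, and a potential $U_F$, such that
$$c_F(e)=\lambda(u_F)-u_F(\gamma(p))+U_F(p)-U_F(p')$$
is zero on $\mathcal G_F$ and at least $\sigma$ elsewhere.

(iii) There is $b\ge1$ with the following property. Let $X$ be a nonempty set of vertices of a face $F$, and let $F_X$ be the smallest face containing $X$. If $r\cdot v\ge\max_{\mu\in F}r\cdot\mu-t$ for all $v\in X$, then $\operatorname{sp}_{F_X}(r)\le bt$.

*Proof.* (i) Let $U_r(p)$ be the largest value of $\sum_{t<m}(r(\gamma(p_t))-\lambda(r))$ over paths $p=p_0,\dots,p_m$ in the component of $p$, with $m\ge0$. Cycles contribute at most zero, so simple paths suffice. This gives the Lipschitz bound, and $c_r\ge0$ follows from the definition. The slacks along a cycle of length $m$ and occupancy $\mu$ add up to $m(\lambda(r)-r\cdot\mu)$. Apply this to a simple cycle through $e$ with $\mu\in F$.

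(ii) Choose $u_F$ exposing $F$. By the last formula, a simple cycle has zero slack for $u_F$ exactly when its occupancy lies in $F$. So $\mathcal G_F$ consists of the edges on cycles of the zero-slack subgraph. Number the strongly connected components of that subgraph so that the numbers decrease along its other edges. Add a small positive multiple of this numbering to $U_{u_F}$. The slack stays zero on $\mathcal G_F$ and is now positive elsewhere. There are finitely many faces and edges, so one $\sigma$ suffices.

(iii) The barycenter $\bar v$ of $X$ lies in the relative interior of $F_X$. There are finitely many sets $X$. Hence, for some $b$, every $\mu\in F_X$ admits $\mu'\in F_X$ with $\bar v=\mu/b+(1-1/b)\mu'$. With $M=\max_F r\cdot\mu$ we get $t\ge M-r\cdot\bar v\ge(M-r\cdot\mu)/b$. ∎

Consider $\ell$ steps of a path with edges $e_k=(p_k,p_{k+1})$ in a component, and suppose $\|r_{k+1}-r_k\|_\infty\le\delta$. Telescoping the potentials expresses the *shortfall* of the path as

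$$\sum_k\big(\lambda(r_k)-r_k(\gamma(p_k))\big)=\sum_kc_{r_k}(e_k)+O\big(\max_k\|r_k\|_\infty+\delta\ell\big).\tag{1}$$

## IV. Main Results: Receding Horizon Controller Design

### A. Receding horizon controller

Fix $N\ge1$ and let $W=|S|^2$. A *tour* of a class is a closed walk in it that visits all its vertices. From any vertex there is a tour of length between $1$ and $W$.

The *basic law* in a class $K$ maximizes the predicted reward of [1] over $N$-step paths in $K$ from the current vertex, and applies the first transition. The predicted reward is the sum of the currently sensed rewards along the path, with unsensed ones counted as zero.

The controller $\mathtt{RH}(F,K)$ starts at a vertex of a class $K$ of $F$. Let $i=\operatorname{rk}(F,K)$. Until it is interrupted, it repeats the following *round*.

1. Make a tour of $K$ of length at most $W$. Record the last reward $\hat r(q)$ collected at each visited state, and put $\hat r(q)=0$ elsewhere. Let $s=\operatorname{sp}_F(\hat r)$.
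2. For an integer $n$, let $F(n)$ be the smallest face containing all vertices $v$ of $F$ with $\hat r\cdot v\ge\max_{\mu\in F}\hat r\cdot\mu-6\delta n$. Call $n$ *admissible* if $i\ge1$, $W\le n\le(s/\delta)^{\beta(i)}$ and $F(n)\ne F$.
3. If no $n$ is admissible, apply the basic law in $K$ for $N$ steps.
4. Otherwise take the largest admissible $n$ and put $F'=F(n)$. Choose a class $K'\subseteq K$ of $F'$ of largest rank, and move to it by a shortest path in $K$. Run $\mathtt{RH}(F',K')$ and interrupt it after $n$ steps.

Interrupting a call also ends all calls nested in it.

**Lemma IV.1 (Feasibility).** For arbitrary real rewards, every step of $\mathtt{RH}(F,K)$ can be carried out, the path stays in $K$, and every round is finite. In Step 4, $\operatorname{rk}(F',K')\ge i-1$.

*Proof.* Since $K$ is strongly connected, the tour, the $N$-step paths and the connecting path exist. In Step 4 we have $i\ge1$ and $F'\subsetneq F$, so Definition III.3 provides $K'$ with the stated rank. Induction on $\dim F$ shows that the nested call is feasible and stays in $K'\subseteq K$. Its duration $n$ is finite. ∎

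**Lemma IV.2 (Accumulated slack).** Suppose that throughout $\ell$ steps the rewards $r_k\in\mathbb R^Q$ satisfy $\|r_{k+1}-r_k\|_\infty\le\delta$, that $F$ contains a maximizer of each $r_k$ over $\mathcal M$, and that $\operatorname{sp}_F(r_k)\le g$. If $\operatorname{rk}(F,K)\ge i$, then $\mathtt{RH}(F,K)$ satisfies

$$\sum_kc_{r_k}(e_k)=O\Big(g+\delta+\ell\,\delta\,(1+g/\delta)^{1/(i+1)}\Big).\tag{2}$$

*Proof.* We use induction on $\dim F$. The bound decreases with $i$, so we may take $i=\operatorname{rk}(F,K)$. By Theorem III.4(i), each step has slack at most $|S|\operatorname{sp}_F(r_k)$. This settles the cases where $F$ is a vertex or $i=0$. It also bounds the slack of an interrupted tour by $O(g)$.

Let $i\ge1$ and consider a round whose tour is completed. The tour visits every state used by $F$. On these states $|\hat r-r_k|\le\delta t$ during the first $t$ steps of the round. In particular $s\le g+2\delta W$.

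By Theorem III.4(iii),
$$\operatorname{sp}_{F(n)}(\hat r)\le6b\delta n.\tag{3}$$
So $F(n)\ne F$ whenever $n<s/(6b\delta)$. Since $1/2\le\beta(i)\le1$, this has two consequences. If no $n$ is admissible, then $s=O(\delta)$. Otherwise $s\ge\delta$, and the chosen $n$ lies between a positive constant times $(s/\delta)^{\beta(i)}$ and $(s/\delta)^{\beta(i)}$.

In the first case the round has at most $W+N$ steps. So $\operatorname{sp}_F(r_k)=O(\delta)$ throughout, and the slack is $O(\delta)$ per step.

In the second case the tour and the connecting path have total slack $O(s)$. The round lasts at most $3n$ steps, so $|\hat r-r_k|\le3\delta n$ on the states used by $F$. A vertex of $F$ that maximizes $r_k$ is therefore within $6\delta n$ of the maximum for $\hat r$, and lies in $F'$. By (3), $\operatorname{sp}_{F'}(r_k)\le6(b+1)\delta n$.

The induction hypothesis now applies to the nested call, with rank at least $i-1$. If that call runs for $\ell'\le n$ steps, its slack is $O(\delta n+\ell'\delta n^{1/i})$. Put $x=\delta(s/\delta)^{1/(i+1)}$. The bounds on $n$ give
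$$\delta n\le s=O(nx),\qquad \delta n^{1/i}\le x .$$
Hence a complete round has slack $O(x)$ per step. An incomplete round, of which there is at most one, has additional slack $O(s)$. Summing over the rounds and using $s\le g+2\delta W$ gives (2). ∎

### B. Control algorithm and its correctness

> **Algorithm 1.**
>
> *Off-line:* Construct a presentation, for instance the Büchi product. Compute $\mathcal M$, its faces, their classes and the ranks. Choose a component $C$ of rank $j$.
>
> *On-line:* Follow a shortest path from an initial vertex to $C$. Then run $\mathtt{RH}(\mathcal M,C)$ forever, applying the label of each chosen vertex to $\mathcal T$.

**Theorem IV.3 (Recursive feasibility and correctness).** Assume that a satisfying trajectory exists. For every real-valued reward process, slow or not, Algorithm 1 is feasible at all times and produces a satisfying trajectory. For rewards in $[0,1]$, it completes a tour of $C$ every $O(\delta^{-\beta(j)})$ steps.

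*Proof.* A component exists by Definition III.1(1), and Lemma IV.1 gives feasibility. The outermost call stays in $C$ and has infinitely many rounds, each beginning with a tour. Definition III.1(2) therefore applies. If the rewards lie in $[0,1]$, then $s\le1$, and a round lasts at most $2W+N+\delta^{-\beta(j)}$ steps. ∎

**Theorem IV.4 (Regret of Algorithm 1).** Let the rewards be $\delta$-slow. Let $\mathbf q^*$ be any satisfying trajectory, labeling a path that stays in a component from time $k_0$ on. For every $T$, the trajectory $\mathbf q$ of Algorithm 1 satisfies

$$\sum_{k<T}\big(r_k(q_k^*)-r_k(q_k)\big)\le k_0+O\big(1+\delta^{\beta(j)}T\big).$$

In particular $\operatorname{Reg}(\mathbf q)=O(\delta^{\beta(j)})$.

*Proof.* Apply Lemma IV.2 with $F=\mathcal M$ and $g=1$. Together with (1), it bounds the shortfall of $\mathbf q$ by $O(1+\delta^{\beta(j)}T)$. Slacks are nonnegative, so by (1) the shortfall of $\mathbf q^*$ is at least $-k_0-O(1+\delta T)$. Subtract the two bounds. ∎

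### C. Optimality of the regret

A *schedule* assigns weights $\alpha_F(k)\ge0$ to the faces. At each time the faces of positive weight must be nested, and $\sum_F|\alpha_F(k+1)-\alpha_F(k)|\le\delta$. The schedule defines rewards $r_k=\sum_F\alpha_F(k)u_F$. If its total weight never exceeds $1/2$, adding $1/2$ to these rewards gives a $\delta$-slow process with the same shortfalls.

The *charge* of a path in a component is $\sum_k\sum_F\alpha_F(k)c_F(e_k)$. Nested faces share a maximizer, so $\lambda(r_k)=\sum_F\alpha_F(k)\lambda(u_F)$. Telescoping as in (1) gives, over $\ell$ steps,

$$\text{shortfall}=\text{charge}+O\Big(\max_k\sum_F\alpha_F(k)+\delta\ell\Big).\tag{4}$$

**Lemma IV.5 (A schedule against a class).** There is $a>0$ with the following property. Let $\operatorname{rk}(F,K)\le i\le|Q|$, and let $n$ exceed a constant. Then there is an $n$-step schedule, zero at both ends, under which every path in $K$ has charge at least
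$$a\,\delta\,n^{1+1/(i+1)}.$$
All faces that it uses lie in one proper face $F'$ of $F$. Those other than $F'$ have total weight at most $\delta n^{\beta(i)}$ at each time.

*Proof.* Choose $F'$ attaining the minimum in Definition III.3, and put $t=\lfloor n/4\rfloor$. Raise the weight of $F'$ to $\delta t$ in $t$ steps, hold it for $t$ steps, and lower it to zero. Pad the schedule with zeros.

If $i=0$, no edge of $K$ lies in $\mathcal G_{F'}$. The charge is then at least $\sigma\delta t^2$.

If $i\ge1$, every class of $F'$ inside $K$ has rank at most $i-1$. Put $n'=\lfloor n^{\beta(i)}\rfloor$ and divide the holding period into blocks of $|S|n'$ steps. In each block, superimpose one after another the $n'$-step schedules against these classes, which exist by induction on $i$.

Within a block, a path in $K$ has two options. If it uses an edge outside $\mathcal G_{F'}$, it is charged at least $\sigma\delta t$. Otherwise it stays in one class of $F'$, and is charged at least a constant times $\delta(n')^{1+1/i}$. Both amounts have order $\delta n$. The number of blocks has order $n/n'$, that is, $n^{1/(i+1)}$. The superimposed weights total at most $\delta n'$. ∎

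A finite rank is smaller than $\dim F$, by induction on $\dim F$. So the lemma covers all classes of finite rank.

**Lemma IV.6 (Invariance).** The polytope $\mathcal M$ and the index $j$ depend only on $\mathcal T$ and $\phi$.

*Proof.* For a constant reward vector $r$, the best long-run average of a satisfying trajectory is $\lambda(r)$. The upper bound follows from (1). It is attained by following an optimal cycle and making increasingly rare tours, as in [15]. So the support function of $\mathcal M$ does not depend on the presentation.

Suppose that two presentations have indices $j_1<j_2$. In the first, take $n=\lfloor1/(2\delta)\rfloor$ and repeat cyclically the schedules of Lemma IV.5 against all components. By (4), for small $\delta$ every satisfying trajectory has average shortfall at least a constant times $\delta^{\beta(j_1)}$. But Algorithm 1, built on the second presentation, produces a satisfying trajectory with average shortfall $O(\delta^{\beta(j_2)})$. This is a contradiction for small $\delta$. ∎

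**Theorem IV.7 (Optimality).** If $j=\infty$, assume that some two satisfying trajectories differ at infinitely many times. There are $c,\delta_0>0$, depending only on $\mathcal T$ and $\phi$, such that the following holds for $\delta\le\delta_0$.

Consider any controller that satisfies $\phi$ almost surely on every $\delta$-slow process. It may be randomized and may sense all of $Q$. Then there is a $\delta$-slow process on which, with probability one,
$$\operatorname{Reg}(\mathbf q)\ge c\,\delta^{\beta(j)}.$$

In the excluded case all satisfying trajectories eventually coincide, and each of them has regret zero.

*Proof.* We work in the deterministic presentation, whose index is $j$ by Lemma IV.6. The controller's vertex at time $k$ is determined by its random choices and the rewards before time $k$. Almost surely, its path eventually stays in one component. We draw the rewards at random, independently of the controller's random choices, and prove the bound almost surely. Fubini's theorem then gives a fixed process.

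*Finite index.* The process is a sequence of *tests*, assigned to the components in rotation. The $\nu$-th test is at least $\nu$ times as long as all earlier ones together. A test for $C$ raises a face $F$ to weight $1/4$, holds it there, and lowers it again. The two ramps take $O(1/\delta)$ steps and are negligible in late tests.

For each $C$ we construct a comparison path. It eventually stays in one component and tours it once per test, so its labels form a satisfying trajectory. Its behavior is otherwise specified only during the tests for $C$.

By (4) and the growth of the tests, it suffices to prove the following almost surely. If the controller ends in $C$, then in late tests for $C$ its charge per step exceeds that of the comparison path by a constant times $\delta^{\beta(i)}$, where $i=\operatorname{rk}(\mathcal M,C)\le j$. The error $O(\delta)$ per step in (4) has smaller order.

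Let $F$ attain the minimum that defines $i$, and put $\sigma_0=\sigma/4$. If $i=0$, every edge of $C$ is charged at least $\sigma_0$. A comparison path in a class of $F$, which lies in another component, is charged nothing.

Now let $i\ge1$, and let $K_1,\dots,K_m$ be the classes of $F$ in $C$. Their ranks are at most $i-1$, and at least one equals $i-1$. For a small constant $\varepsilon$, chosen below, put
$$n=\big\lfloor(\varepsilon/\delta)^{i/(i+1)}\big\rfloor .$$
As $\delta\to0$ we have $\delta n^{1+1/i}\to\varepsilon$ and $\delta n\to0$.

Let $A_l$ be the $n$-step schedule of Lemma IV.5 against $K_l$, applied with the rank of $K_l$. Divide the holding period into *epochs* of $n$ steps. In each epoch, superimpose an independent uniform choice among $A_1,\dots,A_m$. Write $\kappa(K,A)$ for the least charge under $A$ of an $n$-step path in a class $K\subseteq\mathcal G_F$. The weight on $F$ adds nothing to the charge of such a path. For small $\delta$ the following hold.

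(a) If $K_l$ has rank $i-1$, then $\kappa(K_l,A_l)\ge a\varepsilon/2$ and $\kappa(K_l,A_{l'})\le a'\varepsilon$ for all $l'$, with $a'$ independent of $\varepsilon$.

(b) If $K_l$ has smaller rank, then $\kappa(K_l,A_l)\ge\sigma_0$.

(c) If $K_l$ has rank $i-1$, then some class $K'\subseteq C\cap\mathcal G_F$ has $\kappa(K',A_l)=o(1)$ as $\delta\to0$.

The lower bounds in (a) and (b) follow from Lemma IV.5. In case (b) that bound tends to infinity. For the upper bound in (a), apply Lemma IV.2 to the rewards of $A_{l'}$ alone, with $g=2\delta n$. By (1) and (4), slack and charge then differ by $O(\delta n)$.

For (c), let $F'$ be the face that Lemma IV.5 provides for $A_l$. Since $C$ has rank $i$, it contains a class $K'$ of $F'$ of rank at least $i-1$. The rewards of $A_l$ have a maximizer in $F'$ and spread at most $2\delta n^{(i-1)/i}$ on $F'$. In the same way as for (a), Lemma IV.2 gives
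$$\kappa(K',A_l)=O\big(\delta n^{1+(i-1)/i^2}\big)=o(1).$$

Fix $\varepsilon$ with $a'\varepsilon<\sigma_0/m$, and put
$$\bar\kappa=\min_l\frac1m\sum_{l'}\min\{\kappa(K_l,A_{l'}),\sigma_0\}.$$
By (a) and (b), the minimum is attained at a class $K_*$ of rank $i-1$. For this class the truncation at $\sigma_0$ has no effect. Let $A_*$ be the schedule against $K_*$.

We first bound the controller's charge. For an epoch with schedule $A$, put $Z=\min\{\kappa(K_l,A),\sigma_0\}$ if the controller starts it in $K_l$. Put $Z=\sigma_0$ if it starts in none of these classes. A controller that stays in $C$ either stays in its initial class or uses an edge outside $\mathcal G_F$, so its charge is at least $Z$. The starting vertex is independent of $A$, so $Z$ has conditional mean at least $\bar\kappa$ given the past. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the average of $Z$ over a test has lower limit at least $\bar\kappa$, almost surely.

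We next construct the comparison path. It can spend an epoch in $K_*$ at charge $\kappa(K_*,A)+O(\delta n)$. To do so, it walks to the start of a cheapest path and follows that path with a delay of at most $|S|$ steps. The delay changes the weights by $O(\delta)$ per step. Doing this in every epoch gives mean charge at most $\bar\kappa+o(1)$ per epoch.

It improves on this as follows. Group the epochs into blocks of $L$. If all schedules of a block equal $A_*$, the path moves to the class $K'$ from (c) and returns to $K_*$ at the end of the block. Its charge in that block is at most $a''+L\cdot o(1)$, where $a''$ is a constant that pays for the two transfers. Choose the constant $L$ so that $La\varepsilon/2\ge a''+1$. By (a), the saving is at least $1-o(1)$, and it occurs independently in each block with probability $m^{-L}$.

By Hoeffding's inequality and the Borel–Cantelli lemma, the comparison path is thus charged at most $\bar\kappa-m^{-L}/L+o(1)$ per epoch in late tests. For small $\delta$, the controller's excess is a positive constant per epoch. Per step it has order $1/n$, which is of order $\delta^{\beta(i)}$.

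*Infinite index.* Suppose first that some component is not a simple cycle. Then it has a vertex with two outgoing edges, which begin closed walks $w_1$ and $w_2$. The walks $w_1w_2$ and $w_2w_1$ have equal length, and they have different labels because the presentation is deterministic.

Draw all rewards independently and uniformly from $\{0,\delta\}$. Every controller almost surely has long-run average $\delta/2$. The comparison path repeatedly takes the better of the two walks and makes increasingly rare tours. Its average exceeds $\delta/2$ by a constant times $\delta$.

Suppose finally that all components are simple cycles. Each satisfying trajectory then eventually agrees with one of finitely many periodic sequences, and by assumption at least two of these sequences occur. Two distinct periodic sequences differ on a set of times of positive density. Assign tests of the same growing lengths as above to these sequences in rotation. In each test, pay $\delta$ along its sequence and $0$ elsewhere. Whichever sequence the controller ends in, it loses a constant times $\delta$ per step in the tests for another one. ∎

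### D. Discussions

Theorems IV.4 and IV.7 determine the order of the optimal regret. The first needs only the reward at the current state, while the second allows sensing everywhere. A larger sensing range therefore affects only the constant. When $j=0$, a constant regret is unavoidable, however slowly the rewards change.

If the Büchi product has a single component, then $j\ge1$, because that component contains a class of every face. In this case Algorithm 1 has regret $O(\sqrt\delta)$ or better.

The off-line part is a finite computation, but it enumerates cycles and faces, and we claim no polynomial bound for it. It does not require determinization. On-line, at most $|Q|$ calls are nested. Each round inspects the vertices of one face. Dynamic programming evaluates the basic law in time proportional to $N$ times the number of edges.

## V. Case Study: Every Exponent Occurs

First let $\mathcal T$ be strongly connected and $\phi=\mathsf{true}$, so that $\mathcal T$ is its own presentation. Distinct classes of a face then visit disjoint sets of states. If some face has two classes, all its classes have rank $0$, and $j=1$. Otherwise every face has one class, these classes are nested, and $j=\infty$.

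A path of three states with self-loops has $j=1$, since its two ends give a face with two classes. A complete graph with self-loops has $j=\infty$. On the complete graph with two states $a$ and $b$, the formula $\mathsf{FG}\,a\vee\mathsf{FG}\,b$ gives $j=0$.

The remaining values come from missions with memory.

**Theorem V.1.** For every integer $J\ge1$ there are a system with $4J+3$ states and a safety formula whose index is $J$.

*Proof.* Take the complete graph on an initial state, states $x_{i,0},x_{i,1}$ for $0\le i\le J$, and states $y_i,z_i$ for $1\le i\le J$. Give each state its own observation.

A *lap* first visits one of $x_{0,0},x_{0,1}$. Then, for $i=1,\dots,J$, it visits one of $x_{i,0},x_{i,1}$, followed by $y_i$ and $z_i$ in either order. Describe a lap by its choices $x\in\{0,1\}^{J+1}$ and its orders $m\in\{0,1\}^J$, and put $m_0=0$. After the initial state, the mission requires a sequence of laps that obeys two rules:

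- Every lap has $x_J=m_J$.
- The bit $m_i$ may change from one lap to the next only if the earlier lap has $x_{i-1}=m_{i-1}$. We then say that $m_i$ is *unlocked*.

These conditions concern two consecutive laps, so they can be written with $\mathsf G$ and $\mathsf X$.

Use the presentation that records the current lap and the position in it. Any lap may be followed by the lap with the same $m$ and with $x=(0,m_1,\dots,m_J)$, which unlocks every bit. So there is a single component. The orders do not affect occupancies, and every lap can follow itself. Hence $\mathcal M$ is an affine copy of the cube of vectors $x$, and a face fixes some coordinates of $x$.

To see that $j\le J$, let the opponent first fix $x_0=1$. Then $m_1$ is constant on whichever class is chosen. The opponent next fixes $x_1\ne m_1$, which makes $m_2$ constant on the next class, and so on. After $J$ answers $m_J$ is constant, and the face that also fixes $x_J\ne m_J$ has no class inside the current one.

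For the converse, call a class of $F$ *$t$-open* if, for some values of $m_1,\dots,m_t$, it contains all permitted laps with these values and with $x\in F$, and there is at least one such lap. The component is $0$-open. We show that if $K$ is $t$-open and $t<J$, then every face $F'\subseteq F$ has a $(t+1)$-open class inside $K$.

Pick a vertex $x^*$ of $F'$. Keep $m_1,\dots,m_t$ and set $m_{t+1}=x^*_{t+1}$. Let $\Lambda$ be the set of permitted laps with these values and with $x\in F'$. It is contained in $K$. Let $\xi\in\Lambda$ be the lap with $x=x^*$ and $m_i=x_i^*$ for all $i>t$. This lap unlocks $m_{t+2},\dots,m_J$, so any lap of $\Lambda$ may follow it.

Conversely, from any lap of $\Lambda$ we can return to $\xi$ within $\Lambda$. Choose $x=x^*$ in every lap, except that $x_J$ is kept equal to $m_J$. This stays in $F'$, because $F'$ is a product set. Now $m_{t+2}$ is unlocked and can be set to $x^*_{t+2}$. That unlocks $m_{t+3}$, and so on until $\xi$ is reached.

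Thus $\Lambda$ lies in one class of $F'$, which is $(t+1)$-open and lies inside $K$. Downward induction shows that a $t$-open class has rank at least $J-t$. Hence $j\ge J$. ∎

For $J=2$, for example, the optimal regret is $\Theta(\delta^{2/3})$. Algorithm 1 attains it by revising the outer constraint set after $O(\delta^{-2/3})$ steps and the next one after $O(\delta^{-1/3})$ steps.

## VI. Conclusion and Final Remarks

Recursive feasibility and sure satisfaction of an LTL formula are compatible with regret of optimal order, for bounded rewards with a known bound $\delta$ on their change per step. Apart from one degenerate case with zero regret, that order is $\delta^{j/(j+1)}$. The index $j$ counts how many nested revisions of a plan the mission allows.

We have not determined the leading constants or the complexity of computing $j$. Controllers that do not know $\delta$, and probabilistic systems, also remain to be studied.
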